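# Minimax Zero-Shot Classification from Attribute Marginals: An Approximation Scheme with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification into $k$ classes from $n$ attributes when the class-conditional frequency of each attribute is known and the dependence between attributes is adversarial. The minimax classifier is known in closed form for two classes, and in general through a linear program of size exponential in $n$. We determine the complexity of this problem. A classifier whose worst-case error is within a factor $1+\varepsilon$ of optimal can be computed in time $\mathrm{poly}(n)\,k^{O(1/\varepsilon)}$. The exact minimax error is NP-hard to compute. Under Gap-ETH, an exponent of order $1/\varepsilon$ is necessary both for estimating that error and for making near-minimax predictions. The analysis extends to every loss matrix, where one geometric quantity determines the best exponent for approximating the minimax risk, up to absolute constants. We also show that, for fixed $\varepsilon$, a near-minimax classifier needs only $O(k^2\log k)$ binary attributes, and may need $\Omega(k^2)$.

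## 1 Introduction

Suppose that we must recognize classes for which we have no training examples. We can detect attributes of an item, such as whether it has stripes or a tail, and we are told how often each attribute occurs in each class. The usual solution, naive Bayes, treats the attributes as independent given the class, although the information supplied does not support that assumption. Can we efficiently find the classifier with the best guarantee over all possible dependences?

Mazzetto, Menghini, Yuan, Upfal and Bach [21] introduced this minimax problem as a theory of zero-shot learning with attributes. They solved it for two classes, where a single attribute is optimal. For more classes they gave an exact linear program with $O(k2^n)$ variables, and an efficiently computable bound assembled from the two-class formula. This leaves open whether the optimum can be computed, or approached, in polynomial time. The same problem arises when combining classifiers with known confusion matrices, and in the economics of correlated information [8].

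This paper gives an approximation scheme and shows that its running time has the best possible form. The algorithm solves a linear program indexed by small sets of classes. It predicts by projecting a vector of additive scores onto the probability simplex.

### 1.1 Preliminaries

An item has a class $J\in[k]$, where $k\ge2$, and attributes $X=(X_1,\dots,X_n)$ in a product $\mathcal X=\prod_i\mathcal X_i$ of finite sets. An *instance* specifies rational numbers
$$\pi_j=\Pr[J=j]>0,\qquad A_i(j,x)=\Pr[X_i=x\mid J=j].$$
We write $L$ for the length of the input. A joint law of $(J,X)$ is *consistent* if it has these marginals.

The probability simplex on $[k]$ is $\Delta_k$, and $u_S$ is the uniform distribution on $S$. A distribution is *$r$-sparse* if its support has at most $r$ elements. The clique number of a graph $G$ is $\omega(G)$.

### 1.2 Losses

A *loss matrix* has rational entries $\ell(a,y)\in[0,1]$, indexed by actions $a\in[m]$ and outcomes $y\in[d]$. The instance assigns an outcome $y(j)$ to each class, so several classes may share an outcome. We abbreviate $\ell(a,y(j))$ to $\ell(a,j)$ and extend $\ell$ linearly to randomized actions. The *Bayes risk* of $p\in\Delta_d$ is
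$$H(p)=\min_a\sum_y p_y\,\ell(a,y).$$
For $p\in\Delta_k$, we write $H(p)$ for the Bayes risk of the induced distribution on outcomes.

For the following named losses, the outcome is the class itself unless stated otherwise.

- The *top-$t$ loss* charges 1 when a predicted list of $t$ classes misses the true one. *Misclassification loss* is the case $t=1$.
- The *square loss* of a forecast $z\in\Delta_k$ is $\|z-e_j\|_2^2$, with $H(p)=1-\|p\|_2^2$.
- The *log loss* of a forecast is $-\ln z_j$. It appears only in a hardness result.

A *zero-shot instance* has binary attributes, a uniform prior and $y(j)=j$. With misclassification loss, this is the setting of [21].

### 1.3 The Minimax Problem

A *rule* $g$ maps $\mathcal X$ to randomized actions. Its worst-case risk and the value of the game are
$$R(g)=\max_{D\text{ consistent}}\ \mathbb E_D\,\ell(g(X),J),\qquad V=\min_g R(g).$$
Both players have strategy spaces of dimension exponential in $n$. Our contributions are as follows.

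1. For misclassification loss, we compute a rule with $R(g)\le(1+\varepsilon)V$ in time $\mathrm{poly}(L)\,k^{O(1/\varepsilon)}$, together with a consistent law that certifies this (Corollary 6).
2. We prove that computing $V$ is NP-hard. Under Gap-ETH, the exponent $1/\varepsilon$ is optimal for estimating $V$, and also for predicting with a rule of any form (Theorem 7).
3. For every loss matrix, we identify the optimal exponent for approximating $V$, again under Gap-ETH (Theorem 9). Over losses with $m$ actions, its worst case is $\Theta(\varepsilon^{-2}\log m)$.
4. We determine, up to a logarithmic factor in $k$, how many attributes a near-minimax classifier must read. We also treat estimated and higher-order marginals (Section 3).

## 2 Results for Classification from Marginals

Our rules first compute a score vector $s\in\mathbb R^k$. Its coordinate $s_j$ is a budget for the loss in case the class is $j$.

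**Definition 1 (Potential and response).** The *potential* of $s$ is
$$\Psi(s)=\min_{z}\max_{j}\,[\ell(z,j)-s_j]=\max_{p\in\Delta_k}\,[H(p)-\langle p,s\rangle],$$
where $z$ ranges over randomized actions and the equality is the minimax theorem. A minimizing $z$ is a *response* to $s$.

All budgets can be met exactly when $\langle p,s\rangle\ge H(p)$ for every $p$. We will enforce this on a small set of distributions.

**Definition 2 (Skeleton).** Let $\alpha\ge1$ and $\varepsilon\ge0$. A finite set $\mathcal N\subset\Delta_k$ containing the point masses is an *$(\alpha,\varepsilon)$-skeleton* if every $p\in\Delta_k$ is the mean of a random $P\in\mathcal N$ with
$$H(p)\le\alpha\,\mathbb EH(P)+\varepsilon.$$

**Definition 3 (Skeleton program).** A *weighting* $w$ consists of vectors $w_i(x)\in\mathbb R^k$ for $i\in[n]$ and $x\in\mathcal X_i$. Its scores and cost are
$$s_w(x_1,\dots,x_n)=\sum_i w_i(x_i),\qquad C(w)=\sum_{i,x,j}\pi_jA_i(j,x)\,w_i(x)_j.$$
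The rule $g_w$ plays a response to $s_w$. We let $V_{\mathcal N}$ be the minimum of $C(w)$ subject to
$$\sum_{i=1}^n\ \min_{x\in\mathcal X_i}\langle p,w_i(x)\rangle\ \ge\ H(p)\qquad\text{for all }p\in\mathcal N.\tag{1}$$

With one auxiliary variable for each minimum, this is a linear program of size polynomial in $L$ and the description of $\mathcal N$.

### 2.1 Solving the Game

**Theorem 4.** Let $\mathcal N$ be an $(\alpha,\varepsilon)$-skeleton for a loss matrix or for square loss. Every $w$ satisfying (1) has $R(g_{\alpha w})\le\alpha C(w)+\varepsilon$. For an optimal $w$,
$$V_{\mathcal N}\le V\le R(g_{\alpha w})\le\alpha V_{\mathcal N}+\varepsilon.$$
The dual program gives a consistent law under which every rule has risk at least $V_{\mathcal N}$. This law is a mixture of at most $|\mathcal N|$ product distributions.

Two families of skeletons cover the common losses. Each has at most $k^r$ members.

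**Lemma 5.** Let $\mathcal U_r=\{u_S:1\le|S|\le r\}$, and let $\mathcal E_r$ be the set of empirical distributions of $r$ classes drawn with repetition.

- (A) For top-$t$ loss and $r>t$, the set $\mathcal U_r$ is an $(\frac r{r-t},0)$-skeleton. The set $\mathcal U_k$ is a $(1,0)$-skeleton.
- (B) For square loss and $r\ge2$, the set $\mathcal E_r$ is an $(\frac r{r-1},0)$-skeleton.
- (C) For every loss matrix with $m$ actions, $\mathcal E_r$ is a $(1,\sqrt{\ln m/(2r)})$-skeleton.

### 2.2 The Classification Algorithm

**Learning.** Choose a skeleton and solve its program for $w$.

**Prediction.** On input $x$, play a response to $s=\alpha s_w(x)$. For misclassification loss, sample a class from the Euclidean projection of $-s$ onto $\Delta_k$. For square loss, report the projection of $-s/2$. For a general loss matrix, solve the linear program in Definition 1.

**Corollary 6.** Let $\varepsilon\in(0,1]$. For misclassification or square loss, with any prior and any attribute alphabets, one can compute a rule $g$ and a number $v$ satisfying
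$$v\le V\le R(g)\le(1+\varepsilon)v$$
in deterministic time $\mathrm{poly}(L)\,k^{O(1/\varepsilon)}$. For misclassification loss, an exactly minimax rule takes time $\mathrm{poly}(L)\,2^{O(k)}$. For a loss matrix with $m\ge2$ actions given in the input, $v\le V\le R(g)\le v+\varepsilon$ is achievable in time $\mathrm{poly}(L)\,k^{O(\varepsilon^{-2}\log m)}$.

For example, with 10 classes and 85 binary attributes, the exact program is indexed by 1023 sets of classes. The program of [21] is indexed by $2^{85}$ attribute vectors.

### 2.3 Optimality of the Exponent

We use the randomized Gap Exponential Time Hypothesis [9, 19] in the following form.

**Gap-ETH.** There are $\eta,\kappa\in(0,1)$ for which no bounded-error algorithm, given a 3-CNF formula with $\Lambda$ clauses, distinguishes the following cases in time $O(2^{\kappa\Lambda})$: the formula is satisfiable, or every assignment violates more than $\eta\Lambda$ clauses.

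Randomized algorithms below are required to succeed with probability $0.9$.

**Theorem 7.** Consider zero-shot instances whose marginals all lie in $\{0,\frac12,1\}$.

- (a) For misclassification and square loss, computing $V$ is NP-hard. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable $f$ for which $V$ can be estimated within $\pm\varepsilon$ in deterministic time $f(\varepsilon)\,\mathrm{poly}(L)$. For log loss, estimating $V$ within $\pm\frac1{15}\ln k$ is NP-hard.

Under Gap-ETH there are $c,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, no randomized algorithm running in time $O(L^{c/\varepsilon})$ does either of the following:

- (b) estimates $V$ within $\pm\varepsilon$, for misclassification or square loss;
- (c) for misclassification loss, outputs a rule $g$ with $R(g)\le V+\varepsilon$ whose predictions can be sampled within the same time bound.

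Since $V\le1$ for these two losses, the additive lower bounds also apply to the multiplicative guarantee of Corollary 6. Part (c) needs its own proof, because possessing a good rule need not reveal its worst-case risk.

For other losses, the exponent is governed by the following quantity.

**Definition 8 (Sparsity gap).** For a loss matrix $\ell$ and $p\in\Delta_d$, let $H_r(p)$ be the supremum of $\mathbb EH(P)$ over random $r$-sparse distributions $P$ with mean $p$. Define
$$\beta_\ell(r)=\sup_{p\in\Delta_d}\,[H(p)-H_r(p)],\qquad r_\ell(\varepsilon)=\min\{r\ge1:\beta_\ell(r)\le\varepsilon\}.$$

**Theorem 9.** Fix any loss matrix $\ell$ and integer $r\ge1$. The constants $C,c,r_0>0$ below depend on neither.

- (a) In deterministic time $O_\ell(L^{Cr})$ one can compute $g$ and $v$ with $v\le V\le R(g)\le v+\beta_\ell(r)$.
- (b) Assume Gap-ETH, and let $r\ge r_0$ and $0\le\varepsilon<\beta_\ell(r)$. No randomized algorithm running in time $O(L^{cr})$ computes $v$ with $v\le V\le v+\varepsilon$, even for binary attributes.

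Thus the optimal exponent for locating $V$ in an interval of length $\varepsilon$ is $r_\ell(\varepsilon)$, up to absolute multiplicative and additive constants. The two parts meet at exactly the same accuracy $\beta_\ell(r)$.

### 2.4 Examples of Sparsity Gaps

**Proposition 10.**

- (A) Top-$t$ loss on $d$ outcomes has $\beta_\ell(r)=t/r-t/d$ for $t\le r\le d$.
- (B) Every loss matrix with $m$ actions has $\beta_\ell(r)\le\sqrt{\ln m/(2r)}$ and $\beta_\ell(m)=0$.
- (C) For all sufficiently small $\varepsilon$ and all $m\ge\varepsilon^{-5}$, some loss matrix with at most $m$ actions has $r_\ell(\varepsilon)=\Omega(\varepsilon^{-2}\log m)$.

So for small $\varepsilon$ and many outcomes, predicting a list of length $t$ has exponent $\Theta(t/\varepsilon)$. The exponent for general losses in Corollary 6 is optimal in both $m$ and $\varepsilon$. In particular, Gap-ETH rules out a polynomial-time approximation scheme for $V$ when the loss is part of the input.

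### 2.5 Related Work and Discussion

The closest work is that of Mazzetto et al. [21], described above, and of de Oliveira, Ishii and Lin [8]. The latter study the same game for general decision problems. They show that one information source suffices for two states and two actions, and that the number of sources needed is always bounded in terms of the decision problem. The exact case $(\alpha,\varepsilon)=(1,0)$ of Theorem 4 is close in spirit to their result. Our concern is the dependence on a growing number of classes. To our knowledge, neither an approximation scheme nor a computational lower bound was known in that regime.

The duality between minimax prediction and maximal Bayes risk is developed by Grünwald and Dawid [16]. Balsubramani and Freund [4] dualize only the moment constraints of a binary aggregation game, leaving decoupled problems whose solutions are functions of a linear score. We use that technique, with a response that is Vovk's substitution step [23]. Minimax classifiers under moment constraints appear in [12, 13, 20], including the expression of the misclassification potential as a maximum over sets of classes. These methods evaluate the potential on an explicit collection of inputs. Here it must be controlled on the entire product space $\mathcal X$.

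That control requires maximizing over pairs $(x,p)$. The maximization is easy when either argument is fixed, and we enumerate $p$. Enumeration of sparse distributions goes back at least to Althöfer [2]. Cheng et al. [7] use the empirical skeleton $\mathcal E_r$ for signaling problems, and hardness results for signaling appear in [5]. For misclassification loss, independent sampling gives only additive error of order $r^{-1/2}$. Splitting along level sets gives relative error of order $1/r$.

Our lower bounds combine the gap version of Clique from Chalermsook et al. [6], a symmetrization in the style of Khanna, Linial and Safra [17], and a new encoding of a graph by attribute marginals. Other optimization problems over couplings are known to be hard when the cost function encodes a hard problem [3]. In Theorem 9 the loss is fixed, and the graph is carried by the marginals alone. For log loss, Theorem 7 also shows that the minimum mutual information of Globerson and Tishby [14] is hard to approximate from single-attribute marginals.

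Theorem 9(b) concerns the value, and hence any algorithm that brackets the value while producing a rule. We prove hardness of prediction alone only for misclassification loss.

## 3 Extensions

### 3.1 Classifiers That Read Few Attributes

With two classes, one attribute suffices [21]. With $k$ classes, the number needed for near-optimality is roughly the number of pairs of classes, however large $n$ is.

**Theorem 11.** For binary attributes, misclassification loss, any prior and any $\varepsilon\in(0,1]$, some rule depending on $O(\varepsilon^{-4}k^2\log k)$ attributes has $R(g)\le(1+\varepsilon)V$.

Conversely, for every $k\ge8$ divisible by 4, there is a zero-shot instance with $V=0$ in which every rule depending on fewer than $\binom{k/4}2$ attributes has $R(g)\ge\frac14$.

### 3.2 Estimated and Higher-Order Marginals

Let $f_t:\mathcal X\to\{0,1\}$ be finitely many features. Now call a law consistent if
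$$\big|\mathbb E[f_t(X)\mathbf 1\{J=j\}]-b_{tj}\big|\le\delta_{tj}\qquad\text{for all }t,j,$$
and assume that such a law exists. As in [4], the tolerances become an $\ell_1$ penalty.

**Proposition 12.** Define
$$s_w(x)_j=w_0+\sum_tw_{tj}f_t(x),\qquad C(w)=w_0+\sum_{t,j}\big(b_{tj}w_{tj}+\delta_{tj}|w_{tj}|\big),$$
and replace the left side of (1) by $\min_{x\in\mathcal X}\langle p,s_w(x)\rangle$. Then the inequalities of Theorem 4 hold. If linear combinations of the features can be minimized over $\mathcal X$ in polynomial time, Corollary 6 holds as well.

Dynamic programming performs this minimization for pairwise marginals on a graph of bounded treewidth. For such graphs, we obtain an approximation scheme for the worst-case multiclass error in the setting of Eban, Mezuman and Globerson [11], who minimize a hinge upper bound on it.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 4

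Let $w$ satisfy (1), and fix $x\in\mathcal X$. Then $\langle P,s_w(x)\rangle\ge H(P)$ for all $P\in\mathcal N$. Given $p\in\Delta_k$, take $P$ from Definition 2. We get
$$\langle p,\alpha s_w(x)\rangle=\alpha\,\mathbb E\langle P,s_w(x)\rangle\ge\alpha\,\mathbb EH(P)\ge H(p)-\varepsilon.$$
Hence $\Psi(\alpha s_w(x))\le\varepsilon$, which means that $\ell(g_{\alpha w}(x),j)\le\alpha s_w(x)_j+\varepsilon$ for all $j$. Every consistent law has $\mathbb E\,s_w(X)_J=C(w)$. Therefore $R(g_{\alpha w})\le\alpha C(w)+\varepsilon$.

For the lower bound on $V$, write (1) as $\sum_it_{p,i}\ge H(p)$ and $t_{p,i}\le\langle p,w_i(x)\rangle$. The dual program maximizes $\sum_p\lambda_pH(p)$ over $\lambda,\mu\ge0$ subject to
$$\sum_x\mu_{p,i,x}=\lambda_p,\qquad \sum_p\mu_{p,i,x}\,p_j=\pi_jA_i(j,x).\tag{2}$$
Summing the second equation over $x$ and $j$ gives $\sum_p\lambda_p=1$, so the dual is bounded. It is feasible, using $\lambda_{e_j}=\pi_j$ and $\mu_{e_j,i,x}=\pi_jA_i(j,x)$. Both optima are therefore attained and equal $V_{\mathcal N}$.

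Take a dual optimum and draw $P\sim\lambda$. Given $P=p$, draw $J\sim p$ and each $X_i\sim\mu_{p,i,\cdot}/\lambda_p$, all independently. This law is consistent by (2). Given $P$, the attributes are independent of $J$. Every rule thus has risk at least $\mathbb EH(P)=V_{\mathcal N}$. ∎

### A.2 Other Proofs

*Proof of Lemma 5.* (A) Order the classes so that $p_1\ge\dots\ge p_k$, and set $p_{k+1}=0$. Then
$$p=\sum_{s=1}^k s(p_s-p_{s+1})\,u_{[s]}$$
is a convex combination. The list $[t]$ is optimal for $p$ and for each $u_{[s]}$, so this splitting preserves the expected Bayes risk. This proves the claim for $\mathcal U_k$.

If $s>r$, split $u_{[s]}$ further into $u_S$ for a uniformly random $r$-subset $S\subset[s]$. The mean is unchanged. The Bayes risk goes from $1-t/s\le1$ to $1-t/r$, which loses at most a factor $r/(r-t)$.

For (B) and (C), let $P$ be the empirical distribution of $r$ independent draws from $p$. We have $\mathbb E\|P\|_2^2=\|p\|_2^2+(1-\|p\|_2^2)/r$, so $\mathbb EH(P)=(1-1/r)H(p)$ for square loss. For a loss matrix, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
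$$H(p)-\mathbb EH(P)\le\mathbb E\max_a\langle p-P,\ell(a,\cdot)\rangle\le\sqrt{\ln m/(2r)}.\qquad∎$$

*Proof of Corollary 6.* Apply Theorem 4 and Lemma 5. Take $r=\lceil1/\varepsilon\rceil+1$ for the first claim, $\mathcal U_k$ for the second, and $r=\lceil\ln m/(2\varepsilon^2)\rceil$ for the third.

We also verify the responses given in Section 2.2. If $z$ is the projection of $-s$ onto $\Delta_k$, then $z_j+s_j$ attains its minimum at every $j$ in the support $S$ of $z$. Averaging over $S$ gives
$$\max_j\,[1-z_j-s_j]=H(u_S)-\langle u_S,s\rangle\le\Psi(s).$$
For square loss, let $z$ be the projection of $-s/2$. Then $\ell(z,j)-s_j=1+\|z\|_2^2-2(z_j+s_j/2)$ attains its maximum throughout the support of $z$. Averaging under $z$ shows that this maximum is $H(z)-\langle z,s\rangle\le\Psi(s)$. ∎

*Proof of Theorem 9(a).* For each action $a$ and each set of at most $r$ outcomes, consider the polytope of distributions on that set for which $a$ is optimal. The function $H$ is linear on this polytope. Let $\mathcal V$ be the set of all vertices of all these polytopes. It is finite and rational, contains the point masses, and has size bounded in terms of $\ell$.

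Every $r$-sparse distribution splits into members of $\mathcal V$ without changing its mean or expected Bayes risk. Hence $H_r$ is the upper concave envelope of finitely many points. In particular, $H_r$ is continuous, and its defining supremum is attained using $\mathcal V$.

Let $\mathcal N\subset\Delta_k$ consist of the distributions obtained from members of $\mathcal V$ by replacing each outcome in the support with one class having that outcome. Then $|\mathcal N|\le|\mathcal V|k^r$.

Given $p\in\Delta_k$ with outcome distribution $\bar p$, take a random $\bar P\in\mathcal V$ attaining $H_r(\bar p)$. Independently, for each $y$ with $\bar p_y>0$, draw a class $J_y$ from $p$ conditioned on outcome $y$. The distribution $P=\sum_y\bar P_ye_{J_y}$ lies in $\mathcal N$, has mean $p$, and satisfies $H(P)=H(\bar P)$. So $\mathcal N$ is a $(1,\beta_\ell(r))$-skeleton, and Theorem 4 applies. ∎

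## Appendix B. Proofs of the Lower Bounds

### B.1 Encoding a Graph by Marginals

Let $F$ be a graph on $M$ ordered vertices, in which every vertex is nonadjacent to some other vertex. Let $\nu$ be a positive distribution on the vertices.

The instance $I(F,\nu)$ has a class $(v,\sigma)$ of prior $\nu(v)/2$ for each vertex $v$ and sign $\sigma$. For every nonadjacent pair $u<u'$ and every $\tau\in\{\pm1\}$, it has an attribute $X_{u,u',\tau}\in\{\pm1\}$. This attribute

- equals $\sigma$ under class $(u,\sigma)$;
- equals $\tau\sigma$ under class $(u',\sigma)$;
- is a fair sign under every other class.

There are fewer than $M^2$ attributes. Call a class *compatible* with $x$ if $x$ agrees with every attribute that is deterministic under that class. Under any consistent law, $J$ is almost surely compatible with $X$.

We use three lemmas, proved in Section B.4.

**Lemma 13.**

- (i) The classes compatible with any $x$ have distinct vertices, and these vertices form a clique of $F$.
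- (ii) Let $K$ be a random clique, and let $v\in K$ be a random vertex with marginal law $\nu$. Let $\sigma=(\sigma_u)_u$ be independent fair signs, independent of $(K,v)$. There is a function $X$ of $(K,\sigma)$ such that the law of $J=(v,\sigma_v)$ and $X$ is consistent. Each coordinate of $X$ is unconditionally a fair sign.

To use (ii) we need cliques that cover the vertices evenly. The next lemma follows the idea of [17].

**Lemma 14.** Given a graph $G$ on $N\ge2$ vertices and $q\ge2$, one can construct a graph $G_q$ in time $\mathrm{poly}(N,q)$ with the following properties. Its vertices form $q$ independent sets, called *blocks*, of a common size between 2 and $8(qN)^3$, and:

- (i) $\omega(G_q)\le\min\{q,\omega(G)\}$.
- (ii) Given an $s$-clique of $G$ and any $s$ blocks, one can efficiently sample a clique of $G_q$ with one vertex in each of these blocks, each vertex being uniform in its block.

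Choose the $s$ blocks uniformly at random, sample $K$ by (ii), and choose $v$ uniformly in $K$. Then $v$ is uniform over all vertices. We call the resulting law of Lemma 13(ii) the *$s$-clique law*. Under it, $J$ is uniform on $s$ classes given $(K,\sigma)$.

For fixed $q$, the instances built from $G_q$ below have length $L=O(N^9)$. Their construction time is polynomial in $N$, with an absolute exponent.

**Lemma 15 (Chalermsook et al. [6]).** Under Gap-ETH there are $c_0,r_0>0$ such that, for all fixed integers $q>r\ge r_0$, no bounded-error algorithm distinguishes $\omega(G)\ge q$ from $\omega(G)\le r$ in time $O(N^{c_0r})$.

We take $r_0$ large enough that our constructions fit within this time bound.

### B.2 Proof of Theorem 9(b)

Since $\beta_\ell(r)>0$, we have $d>r$. By continuity of $H$ and $H_r$, there is a rational $p\in\Delta_d$ of full support with $H(p)-H_r(p)>\varepsilon$.

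Given $G$, form $I(G_d,\nu)$, where $\nu$ spreads mass $p_y$ uniformly over block $y$. The outcome of a class is the index of its block.

Suppose $\omega(G)\ge d$. Sample $K$ on all $d$ blocks by Lemma 14(ii). Independently draw $y\sim p$, and let $v$ be the vertex of $K$ in block $y$. Then $v\sim\nu$. In the consistent law of Lemma 13(ii), the outcome is independent of $X$. Hence $V\ge H(p)$.

Suppose $\omega(G)\le r$. By Lemmas 13(i) and 14(i), under every consistent law the posterior distribution of the outcome given $X$ is $r$-sparse. Its mean is $p$, so the best rule for that law has risk at most $H_r(p)$. The game is bilinear over two polytopes, and the minimax theorem gives $V\le H_r(p)$.

An interval of length $\varepsilon$ containing $V$ distinguishes these cases. With $c=c_0/9$, computing it in time $O(L^{cr})$ contradicts Lemma 15. ∎

### B.3 Proof of Theorem 7

Consider $I(G_q,\nu)$ with $\nu$ uniform, and put $s=\min\{q,\omega(G)\}$. We claim that
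$$V=1-\frac1s\ \ \text{(misclassification and square loss)},\qquad V=\ln s\ \ \text{(log loss)}.\tag{3}$$
The $s$-clique law gives the lower bounds. For the upper bounds, predict the uniform distribution on the compatible classes, or arbitrarily if there are none. Almost surely there are $s'\le s$ of them, including the true class. The loss is then $1-1/s'$ or $\ln s'$, respectively.

**(a)** Take $q=N$, so that $s=\omega(G)$ and $k\le16N^7$. Computing $V$ computes $\omega(G)$. For the first two losses, estimating $V$ within $1/(2t^2)$ decides whether $\omega(G)\ge t$, which is W[1]-hard with parameter $t$ [10].

For log loss, additive error $\frac1{15}\ln k$ locates $\omega(G)$ within a factor $k^{2/15}=O(N^{14/15})$. But approximating $\omega(G)$ within $N^{1-\delta}$ is NP-hard for every fixed $\delta>0$ [24].

For the remaining parts, set $r=\lfloor1/(24\varepsilon)\rfloor$ and $q=16r$, with $\varepsilon_0$ small enough that $r\ge r_0$. Since $1/\varepsilon\le48r$, time $O(L^{c/\varepsilon})$ is $O(N^{c_0r})$ for $c=c_0/432$. It therefore suffices to distinguish $\omega(G)\ge q$ from $\omega(G)\le r$.

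**(b)** By (3), the values in the two cases differ by at least $1/r-1/q>2\varepsilon$.

**(c)** First add a disjoint $r$-clique to $G$. This preserves the two cases and lets us sample an $r$-clique law. Let $M$ be the number of vertices of $G_q$, and choose $T=2^h$ with
$$\frac M{2r}<T\le\frac Mr.$$
To the $2M$ *graph classes*, add $T$ *decoy classes* indexed by $\{\pm1\}^h$. Add $h$ new attributes, forming a vector $Z$. Under decoy $z$, the vector $Z$ equals $z$ and each old attribute is fair. Under a graph class, each new attribute is fair. The prior is uniform on all $k=2M+T\le3M$ classes.

Define a law $D_0$ as follows. Draw a graph class and the old attributes from the known $r$-clique law, and draw $Z$ uniformly and independently. Then, independently with probability $T/k$, replace the class by decoy $Z$. Lemma 13(ii) shows that $D_0$ is consistent.

Let $g$ satisfy $R(g)\le V+\varepsilon$, and let $\phi$ be the probability under $D_0$ that $g$ predicts some decoy. Under every consistent law, $g$ has accuracy at least $1-V-\varepsilon$.

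*Case $\omega(G)\le r$.* Predicting a uniformly random compatible graph class shows that $k(1-V)\ge2M/r$. Under $D_0$, given $(K,\sigma,Z)$, any decoy has probability at most $T/k$ and any graph class has probability at most $2M/(kr)$. Therefore
$$\frac{2M}r-\varepsilon k\le T\phi+\frac{2M}r(1-\phi).$$
Since $2M/r-T\ge M/r$, we obtain $\phi\le3r\varepsilon\le\frac18$.

*Case $\omega(G)\ge q$.* Always predicting decoy $Z$ shows that $k(1-V)\ge T$. Keep the class-conditional laws of $D_0$ for the decoys. For the graph classes, use those of a $q$-clique law, with independent uniform $Z$. The result is consistent, since consistency is a separate condition for each class.

Given that the class is a decoy, the attributes have the same law as under $D_0$, so $g$ is correct with probability at most $\phi$. Given that it is a graph class, $g$ is correct with probability at most $1/q$. Thus
$$T-\varepsilon k\le T\phi+\frac{2M}q.$$
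Here $2M/q<T/4$ and $\varepsilon k/T\le6r\varepsilon\le\frac14$. Hence $\phi\ge\frac12$.

Running $g$ on a constant number of samples from $D_0$ distinguishes the two cases. ∎

### B.4 Proofs of the Supporting Results

*Proof of Lemma 13.* (i) Suppose $(u,\sigma)$ and $(u',\sigma')$ are compatible with $x$, where $u<u'$ are nonadjacent. Then $\sigma=x_{u,u',\tau}=\tau\sigma'$ for both values of $\tau$, which is impossible. The classes $(u,+1)$ and $(u,-1)$ prescribe opposite values to any attribute involving $u$, and such an attribute exists.

(ii) Set $X_{u,u',\tau}=\tau\sigma_{u'}$ if $u'\in K$, and $X_{u,u',\tau}=\sigma_u$ otherwise. This is a fair sign. If $v=u'$, it has the required value. If $v=u$, then $u'\notin K$, and it again has the required value. For any other $v$, the signs $\sigma_u$ and $\sigma_{u'}$ remain fair given $(K,v,\sigma_v)$. ∎

*Proof of Lemma 14.* Choose a prime $Q\in(qN,2qN]$, so that $Q\ge5$. Assign distinct elements $t\in\mathbb F_Q$ to the pairs $(b,u)$, where $b\in[q]$ and $u$ is a vertex of $G$. Put $\varphi(b,u)=(t,t^2,t^3)$.

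The vertex set of $G_q$ is $[q]\times\mathbb F_Q^3$, with blocks given by the first coordinate. Join $(b,\gamma)$ and $(b',\gamma')$ if $b\ne b'$ and
$$\gamma-\gamma'=\varphi(b,u)-\varphi(b',u')\quad\text{for some edge }uu'\text{ of }G.$$

For (ii), given a clique $u_1,\dots,u_s$ and blocks $b_1,\dots,b_s$, draw $\gamma$ uniformly and output the vertices $(b_a,\gamma+\varphi(b_a,u_a))$.

For (i), let $\{(b_a,\gamma_a)\}_{a\le s}$ be a clique. Its blocks are distinct, so $s\le q$. The bound $s\le\omega(G)$ is immediate for $s\le2$, so assume $s\ge3$. For each pair $\{a,e\}$, fix an edge $u_{ae}u_{ea}$ with $\gamma_a-\gamma_e=\varphi(b_a,u_{ae})-\varphi(b_e,u_{ea})$. Summing around a triangle $a,e,f$ gives
$$\varphi(b_a,u_{ae})+\varphi(b_e,u_{ef})+\varphi(b_f,u_{fa})=\varphi(b_a,u_{af})+\varphi(b_e,u_{ea})+\varphi(b_f,u_{fe}).$$
By Newton's identities, the first three power sums determine a three-element multiset in characteristic greater than 3. The two sides therefore involve the same three pairs. Comparing the pairs in block $b_a$ gives $u_{ae}=u_{af}$. So $u_a:=u_{ae}$ does not depend on $e$, and $u_1,\dots,u_s$ are pairwise adjacent in $G$. ∎

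*Proof of Lemma 15.* We include the argument for completeness. Put $B=\ln(2/\eta)$ and let $r\ge B$. Given a formula with $\Lambda$ clauses, draw $q$ sets of clauses, including each clause in each set independently with probability $B/r$.

With probability $1-o(1)$ as $\Lambda\to\infty$, every set has at most $2B\Lambda/r$ clauses, and every union of $r$ sets misses at most $\eta\Lambda$ clauses. This follows from Hoeffding's inequality, since $(1-B/r)^r\le\eta/2$ and $q,r$ are fixed. Abort if the size bound fails.

Create a vertex for each set and each satisfying assignment to its variables. Join two vertices if they belong to different sets and their assignments agree. There are $N\le q2^{6B\Lambda/r}$ vertices. A satisfying assignment gives a $q$-clique, and an $r$-clique gives an assignment violating at most $\eta\Lambda$ clauses.

For large $r_0$, the construction takes time $O(2^{\kappa\Lambda})$. So does an $O(N^{c_0r})$-time algorithm with $c_0=\kappa/(6B)$, which would contradict Gap-ETH. ∎

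*Proof of Proposition 10.* (A) The splitting in Lemma 5(A) loses at most $t/r-t/d$. Conversely, every $r$-sparse distribution has Bayes risk at most $1-t/r$, while $H(u_{[d]})=1-t/d$.

(B) The first claim is Lemma 5(C). For the second, the region of $\Delta_d$ where a given action is optimal is cut out by $m-1$ inequalities. Its vertices are therefore $m$-sparse, and $H$ is linear on it.

(C) Let $s=\lfloor1/(49\varepsilon^2)\rfloor$ and $t=\lfloor\frac15\log_2m\rfloor$. Take a multiset $\mathcal H\subset\{\pm1\}^s$ of size at most $8s^2$ whose uniform element has fair, four-wise independent coordinates [1].

The outcomes are $[t]\times[s]$, with uniform distribution $u$. The actions are the sign matrices $a=zh^\top$, for $z\in\{\pm1\}^t$ and $h\in\mathcal H$. There are at most $8s^22^t\le m$ of them. Set
$$\ell(a,y)=\tfrac12-\tfrac14\big(a_y-\langle a,u\rangle\big),\qquad\text{so that}\qquad H(p)=\tfrac12-\tfrac14\max_a\langle a,p-u\rangle.$$

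If $p$ is $\lfloor st/2\rfloor$-sparse, then $\|p-u\|_1\ge1$. Let $x_1,\dots,x_t$ be the rows of $p-u$. Four-wise independence gives $\mathbb E\langle h,x_b\rangle^2=\|x_b\|_2^2$ and $\mathbb E\langle h,x_b\rangle^4\le3\|x_b\|_2^4$. By Hölder's inequality, $\mathbb E|\langle h,x_b\rangle|\ge\|x_b\|_2/\sqrt3$. Hence
$$\max_a\langle a,p-u\rangle\ge\sum_b\mathbb E|\langle h,x_b\rangle|\ge\frac{\|p-u\|_1}{\sqrt{3s}}\ge\frac1{\sqrt{3s}}.$$
Since $H(u)=\frac12$, we get $\beta_\ell(\lfloor st/2\rfloor)\ge(48s)^{-1/2}>\varepsilon$. Thus $r_\ell(\varepsilon)>\lfloor st/2\rfloor=\Omega(\varepsilon^{-2}\log m)$. ∎

## Appendix C. Proofs for Section 3

*Proof of Theorem 11.* The upper bound uses sensitivity sampling [18], with sensitivities controlled through pairs as in hypergraph sparsification [22].

Let $\delta=\varepsilon/8$ and $r=\lceil1/\delta\rceil+1$. Take an optimal $w$ for $\mathcal U_r$, so that $C(w)\le V$. Write
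$$s_w(x)_j=b_j+\sum_ia_{ij}(x_i),\qquad\text{where }\min\{a_{ij}(0),a_{ij}(1)\}=0.$$
Put $f_i(S)=\min_{x\in\{0,1\}}\sum_{j\in S}a_{ij}(x)$ and $f=\sum_if_i$. These set functions are nonnegative and monotone. Constraint (1) becomes
$$\sum_{j\in S}b_j+f(S)\ge|S|-1\qquad(1\le|S|\le r).$$
Singletons give $b_j\ge0$, so all terms of the cost are nonnegative.

Suppose $f_i(S)>0$ with $|S|\le r$. Choose $j\in S$ maximizing $a_{ij}(0)$ and $j'\in S$ maximizing $a_{ij'}(1)$. Both maxima are positive, so $j\ne j'$. Moreover,
$$f_i(S)\le r\min\{a_{ij}(0),a_{ij'}(1)\}\le r\,f_i(\{j,j'\}).$$
By monotonicity of $f$, it follows that $f_i(S)\le\rho_if(S)$, where
$$\rho_i=r\sum_{|T|=2,\ f(T)>0}\frac{f_i(T)}{f(T)},\qquad\text{and}\qquad\sum_i\rho_i\le\frac{rk^2}2.$$

Let $B=2\delta^{-2}\ln(2k^r/\delta)$. Keep attribute $i$ independently with probability $\theta_i=\min\{1,B\rho_i\}$. If it is kept, divide all its $a_{ij}$ by $(1-\delta)\theta_i$. Otherwise set them to zero. The new cost is nonnegative and has expectation at most $V/(1-\delta)$.

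Fix $S$ with $|S|\le r$ and $f(S)>0$. The sum $\sum_{i\text{ kept}}f_i(S)/\theta_i$ has mean $f(S)$. Its random terms are nonnegative, and their second moments sum to at most $f(S)^2/B$. The lower-tail inequality for independent nonnegative variables shows that it falls below $(1-\delta)f(S)$ with probability at most $e^{-\delta^2B/2}$. By a union bound, all constraints remain valid with probability at least $1-\delta/2$.

A Chernoff bound shows that more than $Brk^2$ attributes are kept with probability at most $e^{-Brk^2/6}\le\delta/2$. Both good events thus hold with probability at least $1-\delta$. Some outcome in their intersection has cost at most $V/(1-\delta)^2$. By Theorem 4, its rule has worst-case error at most
$$\frac{1+\delta}{(1-\delta)^2}\,V\le(1+\varepsilon)V,$$
and it depends on at most $Brk^2=O(\varepsilon^{-4}k^2\log k)$ attributes.

For the converse, use $I(F,\nu)$ with $F$ edgeless on $M=k/2$ vertices and $\nu$ uniform. Lemma 13(i) gives $V=0$. Given a rule, call a pair of vertices *unread* if the rule depends on neither of that pair's attributes. Take a maximal matching $F'$ of unread pairs. No pair of unmatched vertices is unread. If the rule depends on fewer than $\binom{M/2}2$ attributes, fewer than $M/2$ vertices are therefore unmatched.

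Apply Lemma 13(ii) to $F'$, with $v$ uniform and $K$ its connected component. The instance $I(F',\nu)$ contains every attribute that the rule reads, with the same marginals. Generate the remaining attributes independently given the class to obtain a consistent law for $I(F,\nu)$. Given that $v$ is matched, the rule errs with probability at least $\frac12$. Its error is thus at least $\frac14$. ∎

*Proof of Proposition 12.* Every consistent law has $\mathbb E\,s_w(X)_J\le C(w)$, so the upper-bound argument of Section A.1 applies.

Write the program with one constraint for each $(p,x)\in\mathcal N\times\mathcal X$. Its dual maximizes $\mathbb EH(P)$ over laws of $(P,X)$ for which drawing $J\sim P$ makes $(J,X)$ consistent. The variable $w_0$ enforces total mass one. The dual is bounded, and it is feasible because $\mathcal N$ contains the point masses. Given $(P,X)$, every action has expected loss at least $H(P)$. Hence $V_{\mathcal N}\le V$.

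Finally, separating over the primal constraints takes $|\mathcal N|$ minimizations of linear combinations of the features. The equivalence of separation and optimization for rational polyhedra [15] gives the running times of Corollary 6. ∎
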